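# Universal Approximation by Gaussian-Mixture-Model Q-Functions: A Proof by Telescoping Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vu and Slavakis proved that Gaussian-mixture-model Q-functions (GMM-QFs) are dense in three spaces: the continuous functions on a compact set, $L_2$ of any Borel probability measure on that set, and $L_2$ of the whole Euclidean space. This paper derives all three statements from one explicit formula and one elementary estimate. Narrow Gaussians on a much finer grid are combined by a telescoping product into an approximate partition of unity, whose members are themselves Gaussian mixtures. The argument needs no Stone–Weierstrass theorem, polynomial approximation, duality, convolution or Fourier transform. Its uniform part uses only finite sums and products. Its $L_2$ part adds only the textbook density of compactly supported continuous functions.

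## I. Introduction

In reinforcement learning (RL), an agent ranks its actions by a Q-function, which records the long-term cost of each state-action pair. Over a continuous state space, this function must be drawn from a model class, and it is important to know which functions the class can approximate. Vu and Slavakis [1] use finite linear combinations of Gaussians, called GMM-QFs, with learnable weights, means and covariance matrices. Their main theorem [1, Thm. 4] states that this class is a universal approximator, and it also supports their later work on online RL [2, Prop. 1]. That theorem is the subject of the present paper.

The density of Gaussians is a classical topic. One family of proofs observes that their span is an algebra and invokes the Stone–Weierstrass theorem [3]–[5]. This is how [1] treats compact domains. The hypotheses are quickly verified, but the approximation itself is left to the cited theorem, whose usual proof combines polynomial approximation of $|t|$ with a lattice argument [6], [7].

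A second family convolves the target with a narrow Gaussian and then discretizes the integral [8], [9]; see [10, Lemma B.1] for a recent instance. This route is constructive and covers many other kernels, at the price of two successive approximations. Other constructions pass through Bernstein polynomials or the heat equation [11], or through Hermite expansions and finite differences [12].

A third family argues by duality, showing that a continuous functional which annihilates all Gaussians is zero. On the whole Euclidean space, this is the setting of Wiener's theorem on translates [13]. The non-compact case in [1] is of this kind. It uses the Hahn–Banach and Riesz theorems, Fubini's theorem, Schwartz functions and the unitarity of the Fourier transform.

The theorem proved below is therefore known. The contributions concern its proof.

**(C1)** Uniform approximation is obtained from a closed formula in finitely many samples of the target (Lemma 2). The error estimate uses uniform continuity, the inequality $1-e^{-t}\le t$, and the fact that exponential decay beats polynomial growth.

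**(C2)** All three parts of [1, Thm. 4] follow from this one lemma, with no added hypothesis (Theorem 4). The non-compact case no longer needs a separate argument.

Section II fixes the notation. Section III presents the construction and the results, and compares them with earlier proofs. Section IV concludes. The proofs are in Appendices A and B.

## II. Preliminaries on GMM Q-Functions

### A. Notations

Let $\mathbb N_*$ be the set of positive integers, $D\in\mathbb N_*$, and $\|\cdot\|$ the Euclidean norm. Throughout, the state-action space $\mathfrak Z\subset\mathbb R^D$ is either compact or equal to $\mathbb R^D$. Functions are real-valued, and $\|f\|_\infty:=\sup_{\mathbf z\in\mathfrak Z}|f(\mathbf z)|$. Empty sums equal $0$ and empty products equal $1$.

The continuous functions on $\mathfrak Z$ form the space $C(\mathfrak Z)$, and those with compact support form $C_c(\mathfrak Z)$. Members of $C_c(\mathfrak Z)$ are bounded and uniformly continuous, and $C_c(\mathfrak Z)=C(\mathfrak Z)$ when $\mathfrak Z$ is compact.

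One result of measure theory is used without proof. It is needed only for the $L_2$ statements, and [1] uses it as well.

**Fact 1** ([14, Thms. 2.18 and 3.14]). If $\nu$ is a Borel measure on $\mathfrak Z$ that is finite on compact sets, and $1\le p<\infty$, then $C_c(\mathfrak Z)$ is dense in $L_p(\nu)$.

### B. The class of GMM-QFs

For $\mathbf m\in\mathbb R^D$ and a positive definite $D\times D$ matrix $\mathbf C$, let

$$
\mathscr G(\mathbf z\mid\mathbf m,\mathbf C):=e^{-(\mathbf z-\mathbf m)^\intercal\mathbf C^{-1}(\mathbf z-\mathbf m)} .
$$

As in [1], the class $\mathcal Q_K$ consists of all sums $\sum_{k=1}^K\xi_k\,\mathscr G(\cdot\mid\mathbf m_k,\mathbf C_k)$ with real weights $\xi_k$. Thus $\mathcal Q:=\bigcup_{K\in\mathbb N_*}\mathcal Q_K$ is the linear span of the Gaussians.

The space $\mathcal Q$ is closed under multiplication. Indeed, a product of two Gaussians has the form of the left-hand side below, with $\mathbf A=\mathbf C_1^{-1}+\mathbf C_2^{-1}$ positive definite, and completing the square gives

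$$
e^{-\mathbf z^\intercal\mathbf A\mathbf z+2\mathbf b^\intercal\mathbf z-c}
=e^{\mathbf b^\intercal\mathbf A^{-1}\mathbf b-c}\;\mathscr G(\mathbf z\mid\mathbf A^{-1}\mathbf b,\mathbf A^{-1}) . \tag{1}
$$

## III. Universal Approximation by Telescoping Products

### A. Definition of the approximants

Given $f\in C_c(\mathfrak Z)$, enclose the bounded set $S:=\{\mathbf z\in\mathfrak Z\mid f(\mathbf z)\ne0\}$ in a cube of diameter $L\in\mathbb N_*$. For $n\in\mathbb N_*$, cut this cube into $(Ln)^D$ cubes of diameter $1/n$, and pick one point of $S$ from each small cube that meets $S$. The resulting points $\mathbf m_1,\dots,\mathbf m_N$, listed in any order, satisfy

$$
N\le(Ln)^D,\qquad\text{every }\mathbf z\in S\text{ is within }1/n\text{ of some }\mathbf m_k . \tag{2}
$$

Define

$$
\mathscr G_k(\mathbf z):=e^{-n\|\mathbf z-\mathbf m_k\|^2},\qquad
w_k:=\mathscr G_k\prod_{j<k}(1-\mathscr G_j),\qquad
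f_n:=\sum_{k=1}^N f(\mathbf m_k)\,w_k . \tag{3}
$$

**Lemma 2.** For every $f\in C_c(\mathfrak Z)$, the functions $f_n$ belong to $\mathcal Q$, and $\lim_{n\to\infty}\|f-f_n\|_\infty=0$.

*Proof.* See Appendix A. ∎

Formula (3) has a simple interpretation. At a point $\mathbf z$, toss $N$ independent coins, the $k$th showing heads with probability $\mathscr G_k(\mathbf z)$. Report $f(\mathbf m_k)$ for the first coin that shows heads, or $0$ if none does. The expected report is $f_n(\mathbf z)$. For large $n$ and $\mathbf z\in S$, the nearest coin very likely shows heads, while all distant coins very likely show tails.

### B. Density of GMM-QFs

The first two parts of the theorem use the same assumption as [1].

**Assumption 3.** The set $\mathfrak Z$ is compact.

**Theorem 4** (Universal approximation [1, Thm. 4]).

**(i)** Under Assumption 3, $\mathcal Q$ is dense in $C(\mathfrak Z)$ with respect to $\|\cdot\|_\infty$.

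**(ii)** Under Assumption 3, $\mathcal Q$ is dense in $L_2(\mathfrak P)$ for every Borel probability measure $\mathfrak P$ on $\mathfrak Z$.

**(iii)** For $\mathfrak Z=\mathbb R^D$ with the Lebesgue measure, $\mathcal Q$ is dense in $L_2(\mathbb R^D)$.

That is, for every $Q$ in one of these spaces and every $\varepsilon>0$, some $K\in\mathbb N_*$ and $\tilde Q\in\mathcal Q_K$ make the corresponding norm of $Q-\tilde Q$ at most $\varepsilon$.

*Proof.* See Appendix B. ∎

**Remark 5.** The proof gives slightly more. It multiplies only Gaussians whose covariance matrices are multiples of the identity, and (1) preserves this property, so such Gaussians suffice in all three parts. Moreover, Appendix B remains valid with $L_p$, $1\le p<\infty$, in place of $L_2$.

### C. Comparison with earlier proofs

The individual devices are classical. The telescoping product in (3) is the standard way to build a partition of unity [14, Thm. 2.13]. With kernel factors, it also appears in stick-breaking priors [15] and in the alpha blending of Gaussian splatting [16]. Splitting an error into near and far samples is familiar from Bernstein's proof of the Weierstrass theorem. Factoring out a Gaussian weight, as in Appendix B, comes from the theory of Hermite functions; compare [6], [12].

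The closest arguments are the elementary proofs of the Stone–Weierstrass theorem by Brosowski and Deutsch [17], who build on Kuhn [18], and by Prolla [19], who also uses telescoping products. In a general algebra, those proofs must first manufacture functions that are near $1$ on one set and near $0$ on another. They do so by compactness and by composition with polynomials of the form $(1-t^a)^b$.

The observation behind Lemma 2 is that Gaussians allow this stage to be dropped. A Gaussian of width $n^{-1/2}$ is already within $1/n$ of $1$ on a cell of diameter $1/n$, and its tail is small enough to be summed over the polynomially many cells. This direct use of (3) to prove the density of Gaussian mixtures appears to be new.

Table I lists what each route, in its usual form, needs for the whole of Theorem 4. Uniform continuity and Fact 1 are taken for granted in every row.

**Table I. Ingredients of the proofs of Theorem 4**

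| Route | Ingredients |
|---|---|
| Vu and Slavakis [1] | Identity (1); the Stone–Weierstrass, Hahn–Banach, Riesz, Fubini and Plancherel theorems; density of Schwartz functions |
| Algebra [3]–[5] | Identity (1); the Stone–Weierstrass theorem, in its locally compact form for (iii); a passage from uniform to $L_2$ error |
| Convolution [8]–[10] | Continuous extension beyond $\mathfrak Z$; convergence of approximate identities; a quadrature estimate; control of the tails for (iii) |
| Duality | The Hahn–Banach theorem; the duals of $C(\mathfrak Z)$ and $L_2$; Fourier uniqueness or approximate identities |
| This paper | Identity (1); the estimate (5) for a finite sum; multiplication by one Gaussian |

If the Stone–Weierstrass theorem is granted, quoting it is of course shorter than proving Lemma 2. That theorem, however, contains the whole approximation problem, which Appendix A solves directly.

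### D. Size of the approximants

Expanding (3) gives one Gaussian for each nonempty subset of $\{1,\dots,N\}$, so $f_n$ may have up to $2^N-1$ components. Theorem 4 places no restriction on $K$. When the number of components matters, quadrature-based constructions are far more economical.

## IV. Conclusions

The universal-approximation theorem for GMM-QFs was proved in full from a single telescoping formula. One pointwise estimate gives uniform approximation on compact sets and on the whole space alike, and multiplication by a fixed Gaussian converts it into both $L_2$ statements.

## Appendix A. Proof of Lemma 2

On expansion, each $w_k$ is a signed sum of nonempty products of Gaussians. Hence $f_n\in\mathcal Q$ by (1).

Let $r:=\prod_{j\le N}(1-\mathscr G_j)$. Since $0\le\mathscr G_j\le1$ for all $j$,

$$
0\le w_k\le\mathscr G_k,\qquad 0\le r\le1-\mathscr G_k\qquad\text{for all }k .
$$

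The differences $w_k=\prod_{j<k}(1-\mathscr G_j)-\prod_{j\le k}(1-\mathscr G_j)$ telescope to $\sum_k w_k=1-r$. Therefore, for every $\mathbf z\in\mathfrak Z$,

$$
f(\mathbf z)-f_n(\mathbf z)=f(\mathbf z)\,r(\mathbf z)+\sum_{k=1}^N\bigl[f(\mathbf z)-f(\mathbf m_k)\bigr]\,w_k(\mathbf z) . \tag{4}
$$

Put $M:=\|f\|_\infty$ and fix $\varepsilon>0$. By uniform continuity, choose $\delta>0$ such that the values of $f$ at any two points within distance $\delta$ differ by at most $\varepsilon$. The right-hand side of (4) has three kinds of terms.

- The first term vanishes if $\mathbf z\notin S$. If $\mathbf z\in S$, then (2) supplies a $k$ with $r(\mathbf z)\le1-\mathscr G_k(\mathbf z)\le n\|\mathbf z-\mathbf m_k\|^2\le1/n$.
- The terms with $\|\mathbf z-\mathbf m_k\|\le\delta$ total at most $\varepsilon$ in absolute value, because $\sum_k w_k\le1$.
- Each remaining term is at most $2Me^{-n\delta^2}$ in absolute value, because $w_k\le\mathscr G_k$. By (2), there are at most $(Ln)^D$ of them.

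Consequently,

$$
\|f-f_n\|_\infty\le\frac Mn+\varepsilon+2M(Ln)^D e^{-n\delta^2} . \tag{5}
$$

Since $M$, $L$ and $\delta$ do not depend on $n$, the right-hand side tends to $\varepsilon$ as $n\to\infty$. As $\varepsilon$ was arbitrary, the lemma follows. ∎

## Appendix B. Proof of Theorem 4

Part (i) is Lemma 2, because $C(\mathfrak Z)=C_c(\mathfrak Z)$ for compact $\mathfrak Z$.

For parts (ii) and (iii), let $\nu$ be $\mathfrak P$ or the Lebesgue measure, respectively. In both cases Gaussians are square-integrable, so $\mathcal Q\subset L_2(\nu)$. By Fact 1, it suffices to approximate an arbitrary $h\in C_c(\mathfrak Z)$.

Let $\gamma(\mathbf z):=e^{-\|\mathbf z\|^2}$, and apply Lemma 2 to $f:=h/\gamma\in C_c(\mathfrak Z)$. Then $\gamma f_n\in\mathcal Q$ by (1), and

$$
\|h-\gamma f_n\|_{L_2(\nu)}=\|\gamma\,(f-f_n)\|_{L_2(\nu)}\le\|\gamma\|_{L_2(\nu)}\,\|f-f_n\|_\infty\xrightarrow[n\to\infty]{}0 .
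$$

This proves both parts. ∎

## References

[1] M. Vu and K. Slavakis, "Gaussian-mixture-model Q-functions for policy iteration in reinforcement learning," arXiv:2512.18763, 2025.

[2] M. Vu and K. Slavakis, "Sparse Gaussian-mixture-model Q-functions via Hadamard overparametrization for online reinforcement learning," arXiv:2607.23474, 2026.

[3] E. J. Hartman, J. D. Keeler, and J. M. Kowalski, "Layered neural networks with Gaussian hidden units as universal approximations," *Neural Computation*, vol. 2, pp. 210–215, 1990.

[4] F. Girosi and T. Poggio, "Networks and the best approximation property," *Biological Cybernetics*, vol. 63, pp. 169–176, 1990.

[5] I. W. Sandberg, "Gaussian radial basis functions and inner product spaces," *Circuits, Systems and Signal Processing*, vol. 20, pp. 635–642, 2001.

[6] M. H. Stone, "The generalized Weierstrass approximation theorem," *Mathematics Magazine*, vol. 21, pp. 167–184 and 237–254, 1948.

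[7] A. Pinkus, "Density in approximation theory," *Surveys in Approximation Theory*, vol. 1, pp. 1–45, 2005.

[8] J. Park and I. W. Sandberg, "Universal approximation using radial-basis-function networks," *Neural Computation*, vol. 3, pp. 246–257, 1991.

[9] T. T. Nguyen, H. D. Nguyen, F. Chamroukhi, and G. J. McLachlan, "Approximation by finite mixtures of continuous density functions that vanish at infinity," arXiv:1903.00147, 2019.

[10] Z. Li, Y. Feng, Z. Lai, and W. Wang, "From basis to basis: Gaussian particle representation for interpretable PDE operators," arXiv:2602.21551, 2026.

[11] P. Baldi, "Computing with arrays of bell-shaped and sigmoid functions," in *Advances in Neural Information Processing Systems*, vol. 3, 1990.

[12] C. Calcaterra and A. Boldt, "Approximating with Gaussians," arXiv:0805.3795, 2008.

[13] N. Wiener, "Tauberian theorems," *Annals of Mathematics*, vol. 33, pp. 1–100, 1932.

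[14] W. Rudin, *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

[15] D. B. Dunson and J.-H. Park, "Kernel stick-breaking processes," *Biometrika*, vol. 95, pp. 307–323, 2008.

[16] B. Kerbl, G. Kopanas, T. Leimkühler, and G. Drettakis, "3D Gaussian splatting for real-time radiance field rendering," *ACM Transactions on Graphics*, vol. 42, no. 4, 2023.

[17] B. Brosowski and F. Deutsch, "An elementary proof of the Stone–Weierstrass theorem," *Proceedings of the American Mathematical Society*, vol. 81, pp. 89–92, 1981.

[18] H. Kuhn, "Ein elementarer Beweis des Weierstrassschen Approximationssatzes," *Archiv der Mathematik*, vol. 15, pp. 316–317, 1964.

[19] J. B. Prolla, "On the Weierstrass–Stone theorem," *Journal of Approximation Theory*, vol. 78, pp. 299–313, 1994.
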